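# The Limits of Pruning for Probability Estimation on Game Trees

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*Probability estimation, also called product propagation, backs up evaluation function values as if they were independent probabilities of winning. Nau found that it can decide better than minimaxing, but doubted its usefulness because alpha-beta and similar pruning schemes do not apply to it.*

*This paper determines how much pruning the rule admits in the worst case. Fix a branching factor $b\ge2$, and consider a uniform tree of depth $d$ with arbitrary frontier values in $[0,1]$. The task is to choose, with probability at least $2/3$, a move whose backed-up value is within $\varepsilon\le1/3$ of the best. We prove that the expected number of evaluations required is $\Theta(\min\{b^d,R^d\varepsilon^{-\gamma}\})$. Here $R<b$ is the Saks–Wigderson constant and $\gamma<2$ is an explicit exponent; for binary trees, $R\approx1.686$ and $\gamma\approx1.268$. We also prove an average-case lower bound for P-games, when the exact win probability given the square count is consulted only at a fixed height of at least 2. There, a procedure that reads a vanishing fraction of the frontier finds the highest-valued move with probability at most $1/b+o(1)$.*

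## 1. Introduction

Much of the success of minimaxing is due to pruning, which allows a move to be chosen after only a small part of the search frontier has been evaluated. Any competing back-up rule must contend with this advantage. Following a proposal of Pearl [9], Nau [7] studied *probability estimation*, in which the value of a node is the product of the complements of its children's values. This rule computes the true probability of a forced win when the frontier values are true, independent probabilities. It outperformed minimaxing in Nau's experiments on P-games, and later in a version of kalah [3].

However, Nau's paper ends by discounting the rule, largely because the usual pruning schemes cannot be applied to it. Nau, Purdom and Tzeng [8] returned to this difficulty. They observed that every node affects the backed-up value, and called for a procedure that directs its effort to the nodes with the largest effect. Kaindl, Horacek and Scheucher [6] likewise regard pruning as a deciding advantage of minimaxing in deep searches. How much pruning does probability estimation actually allow?

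The answer is known when every frontier value is 0 or 1, for then the two rules coincide. Snir [12] showed that randomization helps in this case. Saks and Wigderson [10] proved that the optimal expected cost without error is $\Theta(R^d)$, where

$$R=\tfrac14\left(b-1+\sqrt{b^2+14b+1}\right),$$

and Santha [11] extended their lower bound to procedures that may err. Recent work on more general formulas [1] also concerns Boolean inputs.

For fractional values, one can replace each frontier value by a coin toss, solve the resulting win-loss tree, and average over many trials. This attains accuracy $\varepsilon$ with $O(R^d\varepsilon^{-2})$ evaluations. Thus the earlier results place the cost between $\Omega(R^d)$ and $O(\min\{b^d,R^d\varepsilon^{-2}\})$. We know of no sharper published bounds.

The current paper improves both bounds until they meet. For each fixed $b$, the worst-case cost is $\Theta(\min\{b^d,R^d\varepsilon^{-\gamma}\})$, where $0<\gamma<2$. The exponent $\gamma$ is determined by $R$ and by the constant $w(b)$ with which P-games are constructed.

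The lower bound comes from trees that behave like a P-game near the root and like the hardest win-loss trees near the frontier. The upper bound comes from a procedure of the kind requested in [8]. Its analysis rests on an entropy inequality which Boppana [2] introduced for $b=2$ in studying Boolean formulas. The general form of this inequality was conjectured by Yuster [13] and proved by Ho [4].

Definitions are collected in Section 2, and the main theorem is stated in Section 3. Section 4 constructs the hard trees, Section 5 gives the pruning procedure, and Section 6 discusses the results. The longer proofs are in Appendix A.

## 2. Preliminaries

Throughout the paper, $b\ge2$ is a fixed integer. The constants in $O$, $\Omega$ and $\Theta$ depend only on $b$.

Let $G$ be a $b$-ary game tree, complete to depth $d\ge1$. The *frontier* consists of the $b^d$ nodes of depth $d$, and the *level* of a node $g$ is $d-\mathrm{depth}(g)$. An *evaluation function* $e$ assigns a number in $[0,1]$ to each frontier node. The *probability estimate* of $g$, which we also call its *value*, is

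$$p(g)=\begin{cases}e(g),&\text{if $g$ is on the frontier,}\\ \prod\{1-p(g')\mid g'\text{ is a child of }g\},&\text{otherwise.}\end{cases}\tag{2.1}$$

In the notation of [7], this is $\mathrm{pe}(\mathrm{level}(g),g)$. It estimates the chance that $g$ is a forced win for the player who moves to $g$.

A child $g$ of the root is an *$\varepsilon$-best move* if $p(g)\ge p(g')-\varepsilon$ for every child $g'$ of the root.

A *procedure* learns about $e$ by *reading* frontier values one at a time. It may choose what to read adaptively, toss coins, and perform any computation. Consider the procedures which, for every $e$, choose an $\varepsilon$-best move with probability at least $2/3$. We define $Q(d,\varepsilon)$ to be the infimum, over these procedures, of the worst-case expected number of reads.

Let $w$ be the solution in $(0,1)$ of $w=(1-w)^b$. This is the number $w(b)$ of [7]. Let $R$ be as in Section 1, so that $R$ is the positive solution of

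$$R=\frac{b-1}{2}+\frac bR.\tag{2.2}$$

We define

$$\rho=(1-w)^{b-1}=\frac{w}{1-w},\qquad \lambda=b\rho^2,\qquad \gamma=\frac{2\ln(b/R)}{\ln(1/\lambda)},\qquad s=\frac{\gamma}{2+\gamma}.$$

Lemma A.1 verifies that

$$w<\tfrac12,\qquad \sqrt b\le\tfrac12(b+1)<R<b,\qquad \lambda<1,\qquad 0<\gamma<2,\qquad 0<s<\tfrac12.\tag{2.3}$$

Writing $\Lambda=R^{1-s}$, we obtain from the definitions

$$\lambda^{-\gamma/2}=\frac bR,\qquad \gamma=\frac{2s}{1-s},\qquad b\rho^{2s}=\Lambda.\tag{2.4}$$

TABLE 1. Approximate values of the constants for small branching factors

| $b$ | $w$ | $\lambda$ | $R$ | $\gamma$ |
|---|---|---|---|---|
| 2 | 0.382 | 0.764 | 1.686 | 1.268 |
| 3 | 0.318 | 0.650 | 2.303 | 1.229 |
| 4 | 0.276 | 0.578 | 2.886 | 1.193 |
| 5 | 0.245 | 0.527 | 3.449 | 1.160 |
| 6 | 0.222 | 0.488 | 4.000 | 1.130 |

## 3. A Theorem about Pruning

**Theorem 3.1.** *For each fixed $b\ge2$, uniformly over $d\ge1$ and $0<\varepsilon\le1/3$,*

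$$Q(d,\varepsilon)=\Theta\left(\min\{b^d,\;R^d\varepsilon^{-\gamma}\}\right).$$

**Proof.** The lower bound is proved in Section 4.3, and the upper bound in Section 5.3.

**Corollary 3.2.** *If $0\le\theta\le1$ and $\varepsilon=\frac13\lambda^{\theta d/2}$, then*

$$Q(d,\varepsilon)=\Theta\left((R^{1-\theta}b^{\theta})^d\right).$$

**Proof.** Substitute into Theorem 3.1 and use (2.4). ∎

The theorem distinguishes three situations.

(1) At any fixed accuracy, probability estimation costs only a constant factor more than the optimal randomized solution of a win-loss tree.

(2) As the accuracy is tightened exponentially in $d$, the effective branching factor rises continuously from $R$ to $b$.

(3) Once $\varepsilon$ is of order $\lambda^{d/2}$, no procedure saves more than a constant factor over exhaustive search.

For example, on a binary tree with $N$ frontier nodes, the cost is about $N^{0.754}\varepsilon^{-1.268}$, and pruning ceases to help at about $\varepsilon=N^{-0.194}$.

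## 4. Two Sources of Difficulty

A tree may be hard because many small contributions must be added up, or because the few decisive values are hard to find. We treat these difficulties separately and then combine them.

### 4.1. Random frontier values

Suppose the frontier values are independent with mean $w$. Then every node has mean value $w$. Under the hypothesis below, the fluctuations shrink as the values are backed up, and near the root the rule (2.1) acts almost like a sum.

**Theorem 4.1.** *Let $\mu$ be a distribution on $[0,1]$ with mean $w$ and variance strictly between $0$ and $w(1-w)$, and let $\eta>0$. There are $\alpha>0$ and $d_0\ge1$, depending only on $b$, $\mu$ and $\eta$, with the following property. Suppose $d\ge d_0$ and the frontier values are drawn independently from $\mu$. Then any procedure making at most $\alpha b^d$ reads on average chooses an $\alpha\lambda^{d/2}$-best move with probability at most $1/b+\eta$.*

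**Proof.** See Appendix A.

This theorem applies to the games studied in [7]. In a *P-game*, the tree is complete and each leaf, or square, is independently a win for the last player with probability $w$. Let $e^*(g)$ be the probability that $g$ is a forced win for the player moving to it, given the number of winning squares below $g$.

**Corollary 4.2.** *Fix $h\ge2$, and search a P-game of depth $d+h$ to depth $d$ using $e^*$. Suppose a procedure consults $e^*$ only on the frontier and makes $o(b^d)$ reads on average. Then it chooses a move of highest probability estimate with probability at most $1/b+o(1)$ as $d\to\infty$.*

**Proof.** The frontier values are independent, with a common distribution that does not depend on $d$. Their mean is $w$, since $w=(1-w)^b$. The two extreme counts give the values 0 and 1, so the variance is positive. To show that it is less than $w(1-w)$, we need a count that is consistent with both outcomes.

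In a subtree of height $h$, fix one strategy for each player. Let $S$ be the set of leaves consistent with the last player's strategy, and let $T$ be the corresponding set for the opponent. Then $|S||T|=b^h$ and $|S|,|T|\ge2$, so $|S|+|T|\le b^h$. If the last player's winning squares are exactly $S$, that player has a forced win. If instead $|S|$ winning squares are placed outside $T$, the opponent has a forced win. Thus Theorem 4.1 applies for every $\eta>0$. ∎

### 4.2. Hidden bits

Given a string $z$ of bits, replace each bit $z_v$ by a group of $b$ bits. One position in the group, chosen uniformly and independently, holds $1-z_v$, and the others hold 0. Backing up the group by (2.1) recovers $z_v$. Let $\mathrm{hide}_\ell(z)$ be the random string obtained by performing this substitution $\ell$ times.

This is the usual hard distribution for win-loss trees [10, 11]. We need its difficulty in a form that applies to many hidden bits at once. The proof uses the method of removing one level at a time found in [10, 11] and, for majority trees, in [5].

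**Lemma 4.3.** *For every procedure $A$ on bit strings of length $nb^\ell$, there is a procedure $B$ on bit strings of length $n$ such that, for every $z$, the following hold.*

(1) *The output of $B$ on $z$ has the same distribution as the output of $A$ on $\mathrm{hide}_\ell(z)$.*

(2) *On these inputs, the expected number of reads of $B$ is at most $2R^{-\ell}$ times that of $A$.*

**Proof.** We may assume that no bit is read twice. Charge 1 for reading a 0 and $b/R$ for reading a 1. Both charges lie in $[1,2]$. It therefore suffices to treat $\ell=1$ and show that the expected charge of $A$ is at least $R$ times that of $B$; this construction can then be iterated.

Let $B$ choose the special position of each group and simulate $A$. It reads $z_v$ only when $A$ requests the special position of group $v$.

Fix $z$, a group $v$, the coins of $A$, and the special positions of the other groups. Let $t$ be the number of positions in group $v$ that $A$ would read if all of them held 0. Then $B$ reads $z_v$ with probability $t/b$.

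*Case 1.* $z_v=1$. The charge of $A$ in this group is $t$. The expected charge of $B$ is $(t/b)(b/R)=t/R$.

*Case 2.* $z_v=0$. The expected charge of $B$ is $t/b$. Procedure $A$ reads a 1 with probability $t/b$, and its expected number of 0's is

$$\sum_{i=1}^t\left(1-\frac ib\right)\ge\frac tb\cdot\frac{b-1}2.$$

By (2.2), its expected charge is at least $Rt/b$.

Averaging and summing over the groups completes the proof. ∎

### 4.3. The lower bound

The map $x\mapsto(1-x)^b$ takes $[0,1]$ onto itself. Hence a node can be given any prescribed value by assigning a suitable constant to the frontier below it.

Let $A$ be a procedure that meets the requirement in the definition of $Q(d,\varepsilon)$, and let $q$ be its worst-case expected number of reads.

First hide one uniformly random bit below the first child of the root. Give the second child the value $1/2$, and any other children the value 0. Since $\varepsilon\le1/3$, an $\varepsilon$-best move reveals the bit. The procedure supplied by Lemma 4.3 therefore guesses the bit with probability at least $2/3$, so it must read the bit with probability at least $1/3$. Thus

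$$q\ge\tfrac16R^{d-1}.\tag{4.1}$$

Next let $\mu$ be uniform on $\{0,2w\}$. Its mean is $w$, and its variance is $w^2<w(1-w)$. Take $\alpha$ and $d_0$ from Theorem 4.1 with $\eta=1/10$. Suppose that

$$d_0\le m\le d-1\qquad\text{and}\qquad\varepsilon\le\alpha\lambda^{m/2}.$$

For each node $v$ of depth $m$, hide an independent uniform bit $z_v$ below its first child. Give its second child the value $1-2w$, and any other children the value 0. Then $p(v)=2w(1-z_v)$, so the values at depth $m$ are independent with distribution $\mu$.

Lemma 4.3 turns $A$ into a procedure for this tree of depth $m$. That procedure makes at most $2R^{-(d-m-1)}q$ reads on average, and succeeds with probability at least $2/3>1/b+\eta$. By Theorem 4.1,

$$q\ge\frac{\alpha}{2R}\,R^d\left(\frac bR\right)^m.\tag{4.2}$$

Now let $m$ be the largest integer, possibly negative, such that $m\le d-1$ and $\varepsilon\le\alpha\lambda^{m/2}$. By (2.4),

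$$R^d(b/R)^m=\Theta\left(\min\{b^d,R^d\varepsilon^{-\gamma}\}\right).$$

If $m\ge d_0$, the lower bound of Theorem 3.1 follows from (4.2). Otherwise the displayed quantity is $O(R^d)$, and the bound follows from (4.1). ∎

## 5. A Pruning Procedure Better than Sampling

Could some other tree be harder than those of Section 4? We rule this out, up to a constant factor, by giving a procedure that meets the lower bound on every tree.

### 5.1. Sampling

Define $\mathrm{SAMPLE}(g)$ as follows. If $g$ is on the frontier, read $e(g)$, and return 1 with probability $e(g)$ and 0 otherwise. If not, apply SAMPLE to the children of $g$ in uniformly random order. Return 0 as soon as some child returns 1, and return 1 if none does.

This is the procedure of [10, 12], applied to randomly rounded values.

**Lemma 5.1.** *If $g$ has level $\ell$, then $\mathrm{SAMPLE}(g)$ returns 1 with probability $p(g)$ and makes at most $2R^\ell$ reads on average.*

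**Proof.** Toss all the frontier coins in advance. The result is the value of $g$ in the rounded tree, which by independence is 1 with probability $p(g)$.

For fixed tosses, we claim that the expected cost is at most $R^\ell$ if the result is 0, and at most $(b/R)R^\ell$ if it is 1. This holds for $\ell=0$. For $\ell>0$, a result of 1 requires $b$ calls returning 0. A result of 0 requires one call returning 1 and, on average, at most $(b-1)/2$ calls returning 0. The claim follows by induction from (2.2). ∎

### 5.2. Description of the procedure

For a vector $\mathbf p=(p_1,\dots,p_b)$ of children's values, put

$$p=\prod_i(1-p_i),\qquad a_i=\frac{p_i\prod_{j\ne i}(1-p_j)}{1-p},\tag{5.1}$$

with $a_i=1/b$ if $p=1$. Thus $a_i$ is the probability that child $i$ is the only win, given that some child is a win. In particular, $\sum_i a_i\le1$.

The weight $a_i$ measures how much an error at child $i$ matters to the parent. As in two-stage stratified sampling, we estimate the weights from a small pilot sample and divide the remaining effort accordingly.

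The procedure $\mathrm{EST}(g,u)$ has an effort parameter $u\ge1$. It uses constants $\delta$ and $u_0$, which depend only on $b$ and are fixed in Appendix A. Every call uses fresh coins.

*Step 1.* If $g$ is on the frontier, return $e(g)$.

*Step 2.* If $u\le u_0$, return the average of $\lceil u\rceil$ runs of $\mathrm{SAMPLE}(g)$.

*Step 3.* For each child $g_i$, let $p_i'$ be the average of $\lceil u^{s/2}\rceil$ runs of $\mathrm{SAMPLE}(g_i)$. Compute $p'$ and $a_i'$ from these numbers by (5.1). Put

$$r_i=\begin{cases}1/b,&\text{if }p'>1-\delta/2,\\ a_i'+u^{-s/8},&\text{otherwise,}\end{cases}\qquad\qquad u_i=Rr_iu.$$

*Step 4.* Return $\prod_i\bigl(1-\mathrm{EST}(g_i,u_i)\bigr)$.

The factor $R$ in Step 3 reflects the lower price of a sample one level down. Equal shares are used when $p'$ is near 1, because the pilot sample cannot then estimate the weights reliably.

### 5.3. The upper bound

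**Theorem 5.2.** *For every evaluation function, every node $g$ of level $\ell$, and every $u\ge1$, the result of $\mathrm{EST}(g,u)$ lies in $[0,1]$, has mean $p(g)$, and has variance*

$$O\left(p(g)(1-p(g))\,u^{s-1}\right).$$

*The expected number of reads is $O(R^\ell u^s)$.*

**Proof.** See Appendix A.

To choose a move, apply EST to each child of the root with $u=(C/\varepsilon^2)^{1/(1-s)}$, and take the child with the largest result. For a suitable constant $C$, each variance is at most $\varepsilon^2/(12b)$. By Chebyshev's inequality, with probability at least $2/3$ all $b$ errors are at most $\varepsilon/2$. In that case the chosen move is $\varepsilon$-best.

By (2.4), the expected cost is $O(R^d\varepsilon^{-\gamma})$. Since exhaustive search costs $b^d$, this completes the proof of Theorem 3.1. ∎

## 6. Summary and Discussion

### 6.1. When pruning is possible

The fact that every frontier value affects the probability estimate does not force a search to read most of them. If randomization and a tolerance $\varepsilon$ are allowed, a vanishing fraction of the frontier suffices on every tree precisely when $\varepsilon\lambda^{-d/2}\to\infty$.

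The optimal dependence on $\varepsilon$ is better than the $\varepsilon^{-2}$ of repeated sampling for every branching factor. In fact $\gamma\to0$ as $b\to\infty$, since $b/R<2$ while $w=O((\ln b)/b)$ makes $\lambda$ tend to 0.

These are asymptotic statements for fixed $b$. Some constants in EST come from a compactness argument, and we make no claim about its speed at practical depths.

### 6.2. When it is not

Corollary 4.2 supports Nau's objection on the class of games where he found probability estimation to be superior. In the setting of that corollary, the values of the moves typically differ by only about $\lambda^{d/2}$. A fixed tolerance therefore does not distinguish them, and no reading order or cutoff rule can identify the highest one cheaply.

Our results concern the cost of carrying out probability estimation. When the frontier values are true, independent probabilities, an $\varepsilon$-best move gives up at most $\varepsilon$ in the chance of holding a forced win. How this affects the number of games won is a separate question, as the contests in [7] show.

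## Appendix A

**Lemma A.1.** *The inequalities (2.3) hold.*

**Proof.** Since $(1/2)^b<1/2$, we have $w<1/2$. The polynomial $x^2-(b-1)x/2-b$ is negative at $(b+1)/2$ and positive at $b$, which locates $R$. The remaining assertions follow once we show that $\lambda<R/b$.

This inequality says that $\rho<t$, where $t=\sqrt R/b$. Since $\rho(1+\rho)^{b-1}=1$, it suffices to prove that $t(1+t)^{b-1}>1$. For $b=2$ we have $t>0.64$, and for $b=3$ we have $t>0.5$; both bounds suffice.

For $b\ge4$ we have $t<1/2$, so $\ln(1+t)\ge0.8t$. Using $\exp(y)\ge2.7y$ for $y\ge0$, we obtain

$$t(1+t)^{b-1}\ge2.16(b-1)t^2>1.08\,\frac{b^2-1}{b^2}>1.\qquad∎$$

**Lemma A.2.** *Let the frontier values be distributed as in Theorem 4.1, and let $V_j$ be the variance of the value of a node of level $j$. Then $V_j>0$, and there are numbers $\tau_j\to0$ with the following property. If $g$ has level $j+m$, then*

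$$\frac{p(g)-w}{\sqrt{\lambda^mV_j}}=\frac{(-1)^m}{\sqrt{b^mV_j}}\sum_vZ_v+E_g,\qquad \mathbb E[E_g^2]\le\tau_j,\tag{A.1}$$

*where $v$ ranges over the descendants of $g$ of level $j$, and $Z_v=p(v)-w$.*

**Proof.** By independence, every value has mean $w$, and $V_{j+1}=\Phi(V_j)$, where

$$\Phi(V)=((1-w)^2+V)^b-w^2.$$

The function $\Phi$ is increasing and strictly convex on $[0,\infty)$. It fixes $0$ and $w(1-w)$, and $\Phi'(0)=\lambda$. Hence

$$0<\Phi(V)/V\le\Phi(V_0)/V_0<1\qquad\text{for }0<V\le V_0.$$

Thus the $V_j$ are positive and decrease geometrically. Also $\Phi(V)\le\lambda V(1+CV)$ on $[0,1]$ for some constant $C$. Therefore

$$V_{j+m}\le\lambda^mV_j(1+\tau_j),\qquad\text{where }\tau_j=\prod_{i\ge j}(1+CV_i)-1\to0.$$

Taking expectations along the path from $v$ to $g$ gives $\mathbb E[p(g)-w\mid Z_v]=(-\rho)^mZ_v$. Consequently

$$p(g)-w-(-\rho)^m\sum_vZ_v$$

is orthogonal to every $Z_v$. Its second moment is then $V_{j+m}-\lambda^mV_j\le\tau_j\lambda^mV_j$, which proves (A.1). ∎

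**Proof of Theorem 4.1.** Let $N_1,\dots,N_b$ be independent standard normal variables. Choose $t>0$ so that

$$\Pr[N_1\ge\max_iN_i-5t]<1/b+\eta/2.\tag{A.2}$$

Then choose $j$, and afterwards $\alpha>0$, so that

$$b(\tau_j+2\alpha b^{j+1})/t^2\le\eta/2\qquad\text{and}\qquad\alpha\le t\sqrt{V_j}.$$

Let $m=d-1-j$. For the children $g_1,\dots,g_b$ of the root, let $X_i$ be the left side of (A.1) and let $E_i=E_{g_i}$. Let $I$ be the index chosen by the procedure.

Call a node of level $j$ *touched* if the procedure reads a value below it. For the analysis, reveal all the values below such a node when it is first touched. Define $Z_v'$ to be a fresh independent copy of $Z_v$ if $v$ is touched, and put $Z_v'=Z_v$ otherwise.

Conditional on the procedure's coins and all the revealed frontier values, the $Z_v'$ are independent and have the original distribution. Let

$$W_i=\frac{(-1)^m}{\sqrt{b^mV_j}}\sum_{v\text{ below }g_i}Z_v'.$$

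Then $W_1,\dots,W_b$ are independent, identically distributed, and jointly independent of $I$. By the central limit theorem and (A.2),

$$\Pr[W_I\ge\max_iW_i-5t]\le1/b+\eta/2\tag{A.3}$$

for all $d$ beyond some $d_0$ that does not depend on the procedure.

Write $X_i=W_i+D_i+E_i$. Up to normalization, $D_i$ is the sum of $Z_v-Z_v'$ over the touched nodes below $g_i$. In order of first touch, these terms are martingale differences with conditional variance $2V_j$. At most $\alpha b^d$ nodes are touched on average, so

$$\mathbb E[D_i^2]\le2\alpha b^{d-m}=2\alpha b^{j+1}.$$

By Chebyshev's inequality, with probability at least $1-\eta/2$ all the $|D_i|$ and $|E_i|$ are at most $t$.

If $g_I$ is $\alpha\lambda^{d/2}$-best, then $X_I\ge\max_iX_i-t$. On the event just described, this implies $W_I\ge\max_iW_i-5t$. The theorem now follows from (A.3). ∎

We turn to the analysis of EST. Let $H(x)=-x\ln x-(1-x)\ln(1-x)$, with $H(0)=H(1)=0$. The next lemma and its proof are due to Ho [4], and are included for completeness.

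**Lemma A.3.** *For $0<x<1$ we have $x^{b-1}H(x)\le\rho H(x^b)$, with equality only at $x=1-w$.*

**Proof.** Put $U(x)=\ln x\,\ln(1-x)/H(x)$. Then

$$\frac1{U(x)}=\int_0^1\left(x^t+(1-x)^t\right)dt$$

is strictly concave and symmetric about $1/2$. Thus $U(x)$ increases strictly with $|x-1/2|$. From $xH'(x)=H(x)+\ln(1-x)$ we get

$$x\frac{d}{dx}\ln\frac{x^{b-1}H(x)}{H(x^b)}=\frac{U(x)-U(x^b)}{\ln x}.$$

Since $x^b<x$, the right side is positive when $x+x^b<1$ and negative when $x+x^b>1$. The ratio therefore has its unique maximum at $x=1-w$, where it equals $\rho$. ∎

Define the continuous function

$$J(x)=\left(\frac{H(x)^2}{x(1-x)}\right)^s,\qquad J(0)=J(1)=0.$$

**Lemma A.4.** *With the notation of (5.1),*

$$\sum_ia_i^sJ(p_i)\le\Lambda J(p).$$

*The inequality is strict if $0<p<1$ and $\mathbf p\ne(w,\dots,w)$.*

**Proof.** If $p=1$, every $p_i$ is 0. If $p=0$, some $p_j$ is 1, and $a_i=0$ for $i\ne j$. In both cases the left side vanishes.

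Suppose $0<p<1$. Put $t_i=-\ln(1-p_i)$, $T=\sum_it_i$, and $f(t)=\exp(t)H(\exp(-t))$. Substitution gives

$$a_i^sJ(p_i)=\left(\frac p{1-p}\right)^sf(t_i)^{2s},\qquad J(p)=\left(\frac p{1-p}\right)^sf(T)^{2s}.$$

At $x=\exp(-t)$ we have $f'(t)=-\ln(1-x)/x$, which is positive and strictly decreasing in $t$. Since $2s<1$, the function $f^{2s}$ is strictly concave on $[0,\infty)$. Jensen's inequality, followed by Lemma A.3 with $x=p^{1/b}$, yields

$$\sum_if(t_i)^{2s}\le bf(T/b)^{2s}\le b\rho^{2s}f(T)^{2s}=\Lambda f(T)^{2s}.$$

Equality requires that the $t_i$ be equal and that $p^{1/b}=1-w$. Then every $p_i$ is $w$. ∎

The function $J$ cannot itself bound the cost, because it vanishes on win-loss trees. The next lemma repairs this. It also supplies the slack that will pay for the pilot samples.

**Lemma A.5.** *There are constants $\delta,c\in(0,1/4)$ and a bounded function $\Psi:[0,1]\to[1,\infty)$ such that the following hold for every $\mathbf p$.*

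(a) *If $p\ge1-\delta$, then $b^{1-s}\max_i\Psi(p_i)\le(1-2c)\Lambda\Psi(p)$.*

(b) *Either*

$$\sum_ia_i^s\Psi(p_i)\le(1-2c)\Lambda\Psi(p),\tag{A.4}$$

*or*

$$\sum_ia_i^s\Psi(p_i)\le\Lambda\Psi(p)\quad\text{and}\quad Ra_i\le\lambda\text{ for all }i.\tag{A.5}$$

**Proof.** Put $\beta=b^{(1-s)/2}$. By (2.3), $1<\beta<\Lambda$. Let $\sigma=(\Lambda-\beta)/2$. Define $L$ to be 1 on $[0,w/2]$, to be $\beta$ on $[3/4,1]$, and to be 0 elsewhere. Choose $0<\delta_0\le w/2$ so small that

$$\beta\left(1+(b-1)\left(\frac{\delta_0^{1/b}}{1-\delta_0}\right)^s\right)\le\Lambda-\sigma.$$

We take $\Psi=L+C_1J$, where $C_1$ is a large constant. In particular, we require $C_1J\ge1$ on $[w/2,3/4]$, so that $\Psi\ge1$.

At $(w,\dots,w)$ we have $p=w$ and $Ra_i=R\rho^2<\lambda$. Choose an open neighborhood $\mathcal N$ of this point on which $p$ and all the $p_i$ lie in $(w/2,3/4)$, and $Ra_i\le\lambda$ for all $i$. On $\mathcal N$ every term involving $L$ vanishes, so Lemma A.4 gives (A.5).

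Outside $\mathcal N$ we claim that

$$\sum_ia_i^s\Psi(p_i)\le\Lambda\Psi(p)-\sigma.\tag{A.6}$$

*Case 1.* $p\le\delta_0$. Some $j$ has $1-p_j\le\delta_0^{1/b}$. Hence $a_i\le\delta_0^{1/b}/(1-\delta_0)$ for $i\ne j$, and

$$\sum_ia_i^sL(p_i)\le\Lambda-\sigma=\Lambda L(p)-\sigma.$$

Adding $C_1$ times the inequality of Lemma A.4 gives (A.6).

*Case 2.* $p\ge1-\delta_0$. Every $p_i$ is at most $\delta_0$, so $L(p_i)=1$, while $L(p)=\beta$. By concavity,

$$\sum_ia_i^s\le b^{1-s}=\beta^2\le\Lambda\beta-2\sigma.\tag{A.7}$$

Lemma A.4 again gives (A.6).

*Case 3.* $\delta_0\le p\le1-\delta_0$ and $\mathbf p\notin\mathcal N$. These vectors form a compact set. On it, $\Lambda J(p)-\sum_ia_i^sJ(p_i)$ is continuous and positive, and so is bounded away from 0. Since $\sum_ia_i^sL(p_i)\le b\beta$, inequality (A.6) holds once $C_1$ is large enough.

With $C_1$ fixed, choose $0<\delta\le\delta_0$ so that $\beta^2C_1J\le\sigma$ on $[0,\delta]$. If $p\ge1-\delta$, then every $p_i$ is at most $\delta$, and (A.7) gives

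$$b^{1-s}\Psi(p_i)\le\beta^2+\sigma\le\Lambda\Psi(p)-\sigma.$$

Both assertions now follow with $c=\sigma/(2\Lambda\sup\Psi)$. ∎

This fixes the constant $\delta$ in EST. Put

$$\kappa=s^2/16,\qquad F(u)=1+c(1-u^{-\kappa}).$$

For $u\ge1$, the function $F$ is increasing and lies in $[1,1+c]$. We require $u_0\ge b^8$. Whatever the outcome of the pilot sample, Step 3 then gives

$$u^{7/8}\le u_i\le2Ru.\tag{A.8}$$

Let $p_i=p(g_i)$. Call the pilot sample *good* if $|p_i'-p_i|\le u^{-s/6}$ for all $i$. By Lemma 5.1 and Hoeffding's inequality,

$$\Pr[\text{the pilot sample is not good}]\le2b\exp(-2u^{s/6}).\tag{A.9}$$

**Lemma A.6.** *There is a constant $c'>0$ such that the following holds whenever $u$ exceeds a threshold depending only on $b$ and the pilot sample is good. If either $y_i=r_i^s$ for all $i$, or $y_i=a_ir_i^{s-1}$ for all $i$, then*

$$\frac1\Lambda\sum_iy_i\Psi(p_i)F(u_i)\le\Psi(p)F(u)-c'u^{-\kappa}.\tag{A.10}$$

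**Proof.** For large $u$ we have $|p'-p|\le bu^{-s/6}\le\delta/4$.

*Case 1.* $p'>1-\delta/2$. Then $p\ge1-\delta$ and $r_i=1/b$. For either choice of the $y_i$, we have $\sum_iy_i\le b^{1-s}$. By Lemma A.5(a), the left side of (A.10) is at most

$$(1+c)(1-2c)\Psi(p)\le\Psi(p)F(u)-c.\tag{A.11}$$

*Case 2.* $p'\le1-\delta/2$. The denominators of $a_i$ and $a_i'$ in (5.1) are at least $\delta/4$, so $|a_i'-a_i|=O(u^{-s/6})$. Hence, for large $u$,

$$a_i\le r_i\le a_i+2u^{-s/8}.$$

For either choice of the $y_i$, it follows that $y_i\le r_i^s\le a_i^s+2u^{-2\kappa}$. Thus the left side of (A.10) is at most

$$\frac1\Lambda\sum_ia_i^s\Psi(p_i)F(u_i)+O(u^{-2\kappa}).\tag{A.12}$$

If (A.4) holds, the first term of (A.12) is bounded as in (A.11). If (A.5) holds, then for large $u$ every $u_i$ is at most $\lambda'u$, where $\lambda'=(1+\lambda)/2<1$. The first term is then at most

$$\Psi(p)F(\lambda'u)\le\Psi(p)F(u)-c\left((\lambda')^{-\kappa}-1\right)u^{-\kappa}.$$

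In both situations the saving is at least a constant times $u^{-\kappa}$. For large $u$, half of this saving absorbs the error term in (A.12). ∎

**Proof of Theorem 5.2.** The result of EST clearly lies in $[0,1]$. Conditional on the pilot sample, the recursive calls are independent. By induction on the level, the conditional mean of the result is therefore $p=p(g)$.

We prove by induction on $\ell$, simultaneously for all $u\ge1$, that

$$\operatorname{Var}[\mathrm{EST}(g,u)]\le p(1-p)\,\Psi(p)F(u)\,u^{s-1},\tag{A.13}$$

$$\mathbb E[\text{number of reads}]\le KR^\ell\,\Psi(p)F(u)\,u^s,\tag{A.14}$$

where $K=2\lceil u_0\rceil$. The implied constants below are independent of $u_0$, $K$, $\ell$ and $e$, so $u_0$ may be chosen last.

If the procedure stops in Step 1, both bounds are immediate. If it stops in Step 2, they follow from Lemma 5.1 and $\Psi F\ge1$. Suppose it reaches Step 3.

*The variance.* Condition on the pilot sample, and put $\nu_i=\Psi(p_i)F(u_i)u_i^{s-1}$. By (A.8), $\nu_i=O(u^{-7(1-s)/8})$, so $\nu_i\le1$ if $u_0$ is large. Let $Y_i$ be the result of the $i$th recursive call. The induction hypothesis gives

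$$\mathbb E[(1-Y_i)^2]\le(1-p_i)(1-p_i+\nu_ip_i).$$

Hence the conditional variance is at most

$$p\Bigl(\prod_i(1-p_i+\nu_ip_i)-p\Bigr)=p\sum_{S\ne\emptyset}\pi_S\prod_{i\in S}\nu_i,$$

where $S$ ranges over subsets of $\{1,\dots,b\}$ and $\pi_S=\prod_{i\in S}p_i\prod_{j\notin S}(1-p_j)$. The $\pi_S$ with $S\ne\emptyset$ sum to $1-p$, and $\pi_{\{i\}}=(1-p)a_i$. The conditional variance is therefore at most

$$p(1-p)\Bigl(\sum_ia_i\nu_i+\max_i\nu_i^2\Bigr).$$

Since $s<1/2$, we have $\max_i\nu_i^2=u^{s-1}O(u^{-3/8})$. Since $u_i=Rr_iu$, we also have

$$\sum_ia_i\nu_i=\frac{u^{s-1}}\Lambda\sum_ia_ir_i^{s-1}\Psi(p_i)F(u_i).$$

When the pilot sample is good, Lemma A.6 bounds this sum. When it is not, the conditional variance is still at most $p(1-p)$, because the result lies in $[0,1]$ and has conditional mean $p$.

The conditional mean does not depend on the pilot sample, so the variance is the average of the conditional variances. By (A.9), it is at most

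$$p(1-p)u^{s-1}\left(\Psi(p)F(u)-c'u^{-\kappa}+O(u^{-3/8})\right).$$

As $\kappa<3/8$, this proves (A.13) when $u_0$ is large.

*The cost.* Given the pilot sample, the expected cost of the recursive calls is at most

$$\sum_iKR^{\ell-1}\Psi(p_i)F(u_i)u_i^s=\frac{KR^\ell u^s}{\Lambda}\sum_ir_i^s\Psi(p_i)F(u_i).$$

This is always $O(KR^\ell u^s)$, and Lemma A.6 bounds it when the pilot sample is good. By Lemma 5.1, the pilot sample itself has expected cost $O(R^\ell u^{s/2})$. Using (A.9) and $K\ge1$, the total is at most

$$KR^\ell u^s\left(\Psi(p)F(u)-c'u^{-\kappa}+O(u^{-s/2})\right).$$

As $\kappa<s/2$, this proves (A.14) when $u_0$ is large.

Fix $u_0$ to meet all the above requirements. Since $\Psi$ and $F$ are bounded, (A.13) and (A.14) give the theorem. ∎

## REFERENCES

1. Ben Daniel, S., The Saks–Wigderson exponent for read-once threshold formulas, arXiv:2609.31053, 2026.
2. Boppana, R.B., Amplification of probabilistic Boolean formulas, *Advances in Computing Research* **5** (1989) 27–45. See also: A useful inequality for the binary entropy function, arXiv:2301.09664, 2023.
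3. Chi, P.-C. and Nau, D.S., Comparing minimax and product in a variety of games, *Proc. Sixth National Conf. Artificial Intelligence*, 1987.
4. Ho, B.S., A generalization of Boppana's entropy inequality, arXiv:2601.19327, 2026.
5. Jayram, T.S., Kumar, R. and Sivakumar, D., Two applications of information complexity, *Proc. 35th ACM Symp. Theory of Computing* (2003) 673–682.
6. Kaindl, H., Horacek, H. and Scheucher, A., Product propagation: a backup rule better than minimaxing?, *IEEE Trans. Computational Intelligence and AI in Games* **9** (2017) 109–122.
7. Nau, D.S., Pathology on game trees revisited, and an alternative to minimaxing, *Artificial Intelligence* **21** (1983) 221–244.
8. Nau, D.S., Purdom, P. and Tzeng, C.-H., An evaluation of two alternatives to minimax, in: L.N. Kanal and J.F. Lemmer (Eds.), *Uncertainty in Artificial Intelligence* (North-Holland, Amsterdam, 1986); arXiv:1304.3445.
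9. Pearl, J., On the nature of pathology in game searching, *Artificial Intelligence* **20** (1983) 427–453.
10. Saks, M. and Wigderson, A., Probabilistic Boolean decision trees and the complexity of evaluating game trees, *Proc. 27th IEEE Symp. Foundations of Computer Science* (1986) 29–38.
11. Santha, M., On the Monte Carlo Boolean decision tree complexity of read-once formulae, *Random Structures and Algorithms* **6** (1995) 75–87.
12. Snir, M., Lower bounds on probabilistic linear decision trees, *Theoretical Computer Science* **38** (1985) 69–82.
13. Yuster, R., Almost $k$-union closed set systems, arXiv:2302.12276, 2023.
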